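\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ft}{\tilde{\mathcal{F}}}
\newcommand{\Ot}{\tilde{\Omega}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sp}{\operatorname{span}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Cp}{\operatorname{Cap}}

\title{Transfer of convergence rates:\\ How kernel interpolation depends on the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wenzel, Santin and Haasdonk proved that algebraic and exponential convergence rates of kernel interpolation pass from a domain to its subsets, with points chosen by the weak $P$-greedy algorithm and with a loss in the constants.

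We remove the inclusion and quantify the influence of the domain. For a continuous, strictly positive definite, translation invariant kernel on $\R^d$, such a rate on one bounded set of positive measure holds on every bounded set. If the spectral density is radial and nonincreasing, the number of points scales with the ratio of the volumes, so the bounds improve on compact subsets of smaller volume. This holds asymptotically up to a constant factor for algebraic rates, and with the exact constant $c$ for rates $\exp(-cn^\alpha)$ with $\alpha<1/d$.

For the Gaussian kernel we compute the root asymptotics of the greedy error on every bounded infinite set in terms of its transfinite diameter. If this diameter is positive, we also obtain the limit distribution of the Gaussian greedy points and the exact exponential rate for inverse multiquadrics. No boundary regularity is needed.
\end{abstract}

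\section{Introduction}

Let $k$ be a real, continuous, strictly positive definite kernel on a set $\mathcal X\subset\R^d$, normalized by $k(x,x)\le1$, and let $\Ha$ be its reproducing kernel Hilbert space (RKHS). Interpolation at a finite set $X$ is the orthogonal projection $\Pi_X$ onto $V(X):=\Sp\{k(\cdot,x):x\in X\}$. Its worst-case error at a point is the \emph{power function}
\[
P_X(x):=\sup_{\|f\|_\Ha\le1}|(f-\Pi_Xf)(x)|=\dist(k(\cdot,x),V(X)).
\]
We write $\|\cdot\|_\Omega$ for the supremum norm on $\Omega\subset\mathcal X$. For $X\subset\Omega$, the number $\|P_X\|_\Omega$ is also the worst-case uniform error in the RKHS of the kernel restricted to $\Omega$ \cite[Section 2.2]{WSH}.

The main theorem of Wenzel, Santin and Haasdonk \cite{WSH} considers an infinite set $\Ot\subset\Omega$. If suitable sets of $n$ points give the error $C_0n^{-\alpha}$ on $\Omega$, then the weak $P$-greedy algorithm with parameter $\gamma$ gives the error $2^{5\alpha+1}\gamma^{-2}C_0n^{-\alpha}$ on $\Ot$. An error $C_0e^{-c_0n^\alpha}$ on $\Omega$ gives $O(e^{-c_1n^\alpha})$ on $\Ot$, with $c_1=2^{-2-\alpha}c_0$. The transfer thus works in one direction only, and its outcome is the same for all subsets, however small. We improve it in both respects.

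\begin{itemize}
\item The inclusion can be replaced by a covering of $\Ot$ on average. For translation invariant kernels, both types of rates then pass from any bounded set of positive measure to any bounded set.
\item If the spectral density is radial and nonincreasing, and $\Omega,\Ot$ are compact with positive volumes $|\Omega|,|\Ot|$, then the asymptotic algebraic bound acquires the factor $(|\Ot|/|\Omega|)^\alpha$. In the exponential case with $\alpha<1/d$, every $c_1<(|\Omega|/|\Ot|)^\alpha c_0$ is admissible, and this is sharp.
\item The Gaussian and the inverse multiquadrics converge faster than this, and capacities take the place of the volume. For the Gaussian $e^{-\varepsilon^2|x-y|^2}$ and any bounded infinite $\Ot$, the weak $P$-greedy error $\sigma_n$ satisfies
\[
\sqrt{\mu_n}\,\sigma_n^{1/\mu_n}\longrightarrow\sqrt2\,\varepsilon\,e^{H_d/2}\,\delta(\cl\Ot),
\qquad \mu_n:=(d!\,n)^{1/d},\quad H_d:=\sum_{i=1}^d\frac1i ,
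\]
where $\delta$ is the transfinite diameter and $\cl$ the closure.
\end{itemize}

Section~\ref{sec:background} collects the tools and discusses earlier work. Section~\ref{sec:abstract} treats greedy algorithms on sets that are covered on average. Section~\ref{sec:kernel} contains the transfer result, Theorem~\ref{th:main}, and the exact rates for analytic kernels, Theorem~\ref{th:analytic}. Section~\ref{sec:num} compares the volume factor with the experiments of \cite{WSH}, and Section~\ref{sec:concl} lists what remains open. Three technical lemmas are proved in the appendix.

\section{Background}\label{sec:background}

\subsection{Greedy kernel interpolation and widths}

Let $\Ot\subset\mathcal X$ be infinite and $\gamma\in(0,1]$. A run of the \emph{weak $P$-greedy algorithm} on $\Ot$ is a sequence $\tilde X_0=\emptyset$, $\tilde X_{n+1}=\tilde X_n\cup\{x_{n+1}\}$ with $x_{n+1}\in\Ot$ and
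\[
P_{\tilde X_n}(x_{n+1})\ge\gamma\,\sigma_n(\Ot),\qquad\sigma_n(\Ot):=\|P_{\tilde X_n}\|_{\Ot}.
\]
Our results hold for every run. We use complex scalars in $\Ha$, which does not change power functions. The Kolmogorov widths of a subset $\F$ of a Hilbert space, and those of a domain, are
\[
d_n(\F):=\inf_{\dim V\le n}\ \sup_{f\in\F}\dist(f,V),\qquad d_n(\Omega):=d_n(\{k(\cdot,x):x\in\Omega\}).
\]
They do not change if the Hilbert space is enlarged or $\Omega$ is replaced by its closure in $\mathcal X$. Passing to orthogonal complements gives
\begin{equation}\label{eq:gelfand}
d_n(\Omega)=\inf_{\operatorname{codim}Z\le n}\ \sup\{\|f\|_\Omega:f\in Z,\ \|f\|_\Ha\le1\},
\end{equation}
where $Z$ runs over closed subspaces. Moreover $d_n(\Omega)\le\|P_X\|_\Omega$ whenever $X$ has at most $n$ points. The hypotheses of \cite{WSH} therefore imply, respectively,
\begin{align}
d_n(\Omega)&\le C_0n^{-\alpha}&&(n\ge1),\tag{A}\label{eq:A}\\
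d_n(\Omega)&\le C_0e^{-c_0n^\alpha}&&(n\ge1).\tag{E}\label{eq:E}
\end{align}
We work with these conditions, where $\alpha,c_0>0$ and $C_0\ge1$.

A kernel on $\R^d$ has a \emph{monotone spectral density} if
\begin{equation}\label{eq:density}
k(x,y)=\int_{\R^d}e^{i\omega\cdot(x-y)}\rho(\omega)\,d\omega,
\end{equation}
where $\rho\ge0$ is a nonincreasing function of $|\omega|$. All scale mixtures of Gaussians have this property, including the Mat\'ern kernels and the inverse multiquadrics.

\subsection{Capacities of domains}

The facts in this subsection are needed only for analytic kernels. For a finite set $S\subset\mathbb N_0^d$ and a point set $X$ of the same size, let $V_S(X):=|\det(x^\nu)_{x\in X,\nu\in S}|$, with $V_\emptyset:=1$. Put
\[
S_m:=\{\nu:|\nu|\le m\},\qquad n_m:=\#S_m=\binom{m+d}{d},\qquad l_m:=\sum_{\nu\in S_m}|\nu|=\frac{d}{d+1}\,m\,n_m .
\]
Note that $\mu_{n_m}=m+O(1)$. The \emph{transfinite diameter} of a compact set $E\subset\R^d$ is
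\[
\delta(E):=\lim_{m\to\infty}\Big(\max_{X\subset E}V_{S_m}(X)\Big)^{1/l_m}.
\]
For a compact subset $E$ of an open set $D\subset\C^d$, the \emph{relative capacity} is
\[
\Cp(E,D):=\sup\Big\{\int_E(dd^cu)^d:\ u\text{ plurisubharmonic on }D,\ -1\le u\le0\Big\},\qquad dd^c=2i\partial\bar\partial .
\]
See \cite{Klimek} for the underlying notions. We use four known results.

\begin{enumerate}
\item[(P1)] The limit defining $\delta$ exists \cite{Zah}. We have $\delta(rE)=r\delta(E)$ for $r>0$, and $\delta$ is continuous along decreasing sequences of compact sets (see \cite{BC}).
\item[(P2)] We have $\delta(E)>0$ if and only if $E$ is not pluripolar in $\C^d$ \cite{LT}. This is the case if $|E|>0$. If $\delta(E)>0$, the Bernstein--Walsh inequality and Cauchy's estimates give a constant $C$ such that all coefficients of a polynomial $p$ of degree at most $m$ are bounded by $C^m\|p\|_E$.
\item[(P3)] Let $\delta(E)>0$, and let $Y_m\subset E$ satisfy $V_{S_m}(Y_m)^{1/l_m}\to\delta(E)$. Then the normalized counting measures of $Y_m$ converge weakly to the pluripotential equilibrium measure of $E$ \cite{BBW}.
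\item[(P4)] Let the domain $D$ be strictly hyperconvex, that is, $D=\{\varrho<0\}$ for a continuous plurisubharmonic exhaustion $\varrho:D'\to(-\infty,1)$ of a bounded domain $D'$. Let $E\subset D$ be compact, holomorphically convex and not pluripolar. Then the Kolmogorov widths $w_n$ of the unit ball of $H^\infty(D)$ in $C(E)$ satisfy $w_n^{1/\mu_n}\to\exp(-2\pi\Cp(E,D)^{-1/d})$. This is the theorem of Zakharyuta and Nivoche in the form proved by Bandtlow and Nivoche \cite{BN}.
\end{enumerate}

\subsection{Related work}

One line of work compares interpolation errors with widths or entropy numbers. It starts from the abstract greedy analysis in \cite{Binev,DPW}, which was applied to kernels in \cite{SH} and to subsets in \cite{WSH}. Li and Siegel \cite{LS} bound greedy errors by entropy numbers through a volume argument, with the factor $\gamma^{-1}$. Greedy designs are compared with Gelfand widths in \cite{NPU}, and Neumayer and Ullrich \cite{NU} show that the optimal error of $m\ge n$ points is at most $\frac{m+1}{m-n+1}d_n$. Since widths and entropy numbers are monotone in the set, such results transfer rates to subsets. They give no transfer to other sets and no gain on smaller sets, which are the subject of this paper.

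A second line concerns particular kernels. Widom \cite{Widom} found that the eigenvalue asymptotics of convolution operators with slowly decaying symbols depend on the volume of the domain. On an interval he also treated exponentially and faster decaying symbols, and our three regimes correspond to his. Karvonen and Suzuki \cite{KS} determined the optimal Gaussian interpolation error on $[-1,1]$ up to a subexponential factor. For the Gaussian on arbitrary bounded sets in $\R^d$, the bound in \cite{WSH} is $O(\exp(-Cn^{1/d}\log n))$ with an unspecified $C$. We are not aware of earlier sharp asymptotics in that generality, or of a limit distribution for the Gaussian $P$-greedy points in several variables.

Several of our techniques are borrowed. The triangular matrix in Section~\ref{sec:abstract} comes from \cite{Binev,DPW}, and the bound on its singular values by widths is classical and is also used in \cite{NU}. Averaging over a cover is familiar from Shearer's lemma. The first part of Lemma~\ref{lem:volume} adapts the trace argument of Berezin and of Li and Yau \cite{LY}. Expansions of kernel determinants into Vandermonde determinants are standard in the flat limit with fixed points \cite{BU}, and the last step for the Gaussian is a Tauberian argument of Schmidt's type. The result for inverse multiquadrics is a reduction to (P4).

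\section{Greedy algorithms in an abstract setting}\label{sec:abstract}

\subsection{The setting}

Let $\Ft$ be a subset of the unit ball of a Hilbert space. As in \cite{Binev}, a weak greedy sequence $f_0,f_1,\ldots\in\Ft$ satisfies
\[
\dist(f_i,V_i)\ge\gamma\sigma_i,\qquad V_i:=\Sp\{f_0,\dots,f_{i-1}\},\qquad\sigma_i:=\sup_{f\in\Ft}\dist(f,V_i).
\]
Let $0<\theta\le1$. We call a family of sets $(\F_t)_{t\in\Lambda}$ a \emph{$\theta$-cover} of $\Ft$ if there is a probability measure on $\Lambda$ such that, for each $f\in\Ft$, the set $\{t:f\in\F_t\}$ is measurable and has probability at least $\theta$. A single superset is a $1$-cover. We use the same term for subsets of $\mathcal X$.

\subsection{Greedy errors under a covering}

\begin{theorem}\label{th:abstract}
Let $(\F_t)$ be a $\theta$-cover of $\Ft$ with $d_j(\F_t)\le\epsilon_j$ for all $t$ and all $j\ge0$. Let $N\ge1$ and $n:=\lceil\theta N\rceil$. Then
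\begin{align}
\gamma^2\sigma_N^2&\le e^{4\alpha+1}\,n^{-2\alpha-1}\sum_{j=1}^nj^{2\alpha}\epsilon_{j-1}^2&&\text{for all }\alpha>0,\label{eq:abs1}\\
\gamma\sigma_N&\le\sqrt n\,(n/\gamma)^{j/(n-j)}\,\epsilon_j&&\text{for all }0\le j<n.\label{eq:abs2}
\end{align}
\end{theorem}

\begin{proof}
We may assume $\sigma_N>0$. Let $f_0^*,\dots,f_{N-1}^*$ be the Gram--Schmidt orthonormalization of $f_0,\dots,f_{N-1}$, and put $a_{il}:=\langle f_i,f_l^*\rangle$. Then $a_{il}=0$ for $i<l$, and
\begin{equation}\label{eq:entries}
|a_{il}|\le\sigma_l\le a_{ll}/\gamma,\qquad a_{ll}\ge\gamma\sigma_N .
\end{equation}
The expected number of indices $i<N$ with $f_i\in\F_t$ is at least $\theta N$. Hence there are a parameter $t$ and a set $I$ of $n$ indices with $f_i\in\F_t$ for all $i\in I$.

Let $s_1\ge\dots\ge s_n$ be the singular values of the triangular matrix $B:=(a_{il})_{i,l\in I}$. Its rows are images of elements of $\F_t$ under a linear contraction. By the Eckart--Young theorem,
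\begin{equation}\label{eq:tail}
\sum_{i>j}s_i^2\le n\epsilon_j^2\qquad(0\le j<n).
\end{equation}
Put $w_j:=j^{2\alpha+1}$. We have $\prod_js_j=\det B\ge(\gamma\sigma_N)^n$ and $n!\ge(n/e)^n$. The inequality of the arithmetic and geometric means, summation by parts and \eqref{eq:tail} give
\[
\Big(\frac ne\Big)^{2\alpha+1}\gamma^2\sigma_N^2\le\frac1n\sum_{j=1}^nw_js_j^2
=\frac1n\sum_{j=1}^n(w_j-w_{j-1})\sum_{i\ge j}s_i^2
\le(2\alpha+1)\sum_{j=1}^nj^{2\alpha}\epsilon_{j-1}^2 .
\]
Since $2\alpha+1\le e^{2\alpha}$, this proves \eqref{eq:abs1}.

Next write $B=L\operatorname{diag}(a_{ll})$. By \eqref{eq:entries}, $\det L=1$ and $\|L\|\le n/\gamma$. Thus $1\le(n/\gamma)^js_{j+1}(L)^{n-j}$. Also $\gamma\sigma_N\,s_{j+1}(L)\le s_{j+1}\le\sqrt n\,\epsilon_j$. Together these prove \eqref{eq:abs2}.
\end{proof}

\begin{cor}\label{cor:abstract}
Under the assumptions of Theorem~\ref{th:abstract} the following holds.
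\begin{enumerate}
\item[i)] If $\epsilon_0\le C_0$ and $\epsilon_j\le C_0j^{-\alpha}$ for $j\ge1$, then $\sigma_N\le2^{4\alpha+1}\gamma^{-1}C_0(\theta N)^{-\alpha}$ for all $N\ge1$.
\item[ii)] $\limsup_N(\theta N)^\alpha\sigma_N\le2^{4\alpha+1}\gamma^{-1}\limsup_jj^\alpha\epsilon_j$.
\item[iii)] For large $N$ we have $\sigma_N\le\exp(C\log^3n)\,\epsilon_{j}$ with $j=n-\lceil n/\log^2n\rceil$ and $C=C(\gamma)$. In particular, $\epsilon_j=O(e^{-c_0j^\alpha})$ implies $\sigma_N=O(e^{-c_1N^\alpha})$ for every $c_1<\theta^\alpha c_0$.
\end{enumerate}
\end{cor}

\begin{proof}
For i), insert $\epsilon_{j-1}\le2^\alpha C_0j^{-\alpha}$ into \eqref{eq:abs1} and use $\sqrt e\,(2e^2)^\alpha\le2^{4\alpha+1}$. Statement ii) follows from \eqref{eq:abs1}, because the upper limit of arithmetic means is at most that of the sequence. For iii), use \eqref{eq:abs2} with $j/(n-j)\le\log^2n$ and $j\sim\theta N$.
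\end{proof}

\section{Kernel interpolation on arbitrary domains}\label{sec:kernel}

\subsection{Widths and volume}

We apply Section~\ref{sec:abstract} with $\Ft=\{k(\cdot,x):x\in\Ot\}$, for which $\sigma_n=\sigma_n(\Ot)$ \cite{SH,WSH}. A cover cannot produce a gain, since $\theta\le1$. The gain on small sets comes from the next lemma, in which $B_R$ is the ball of radius $R$ about the origin.

\begin{lemma}\label{lem:volume}
Let $k$ have a monotone spectral density $\rho$, and put $\tau(R):=(\int_{|\omega|>R}\rho)^{1/2}$ for $R>0$.
\begin{enumerate}
\item[a)] If $\Omega$ is measurable, $0<|\Omega|<\infty$ and $n\le(2\pi)^{-d}|\Omega||B_R|$, then $d_n(\Omega)\ge\tau(R)$.
\item[b)] Let $\Ot$ be bounded, $v>|\cl\Ot|$ and $0<b<1$. If $R$ is large enough and $n\ge(2\pi)^{-d}v|B_R|$, then $d_n(\Ot)\le\tau(R)+\exp(-R^b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:density}, we may compute the widths with the functions $e_x(\omega):=e^{i\omega\cdot x}$ in $L^2(\rho)$ in place of $k(\cdot,x)$.

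a) Let $t$ be the value of $\rho$ on $|\omega|=R$, and put $\rho_t:=\min(\rho,t)$. Then $\int\rho_t=t|B_R|+\tau(R)^2$. Let $V\subset L^2(\rho)$ have dimension at most $n$, and let $(g_j)$ be an orthonormal basis of its image under the contractive inclusion into $L^2(\rho_t)$. Then
\[
\dist(e_x,V)^2\ge\int\rho_t-\sum_j\Big|\int e^{i\omega\cdot x}\,\overline{g_j(\omega)}\,\rho_t(\omega)\,d\omega\Big|^2 .
\]
By Plancherel's theorem, each summand has integral $(2\pi)^d\int|g_j|^2\rho_t^2\le(2\pi)^dt$ over $x\in\R^d$. Averaging over $\Omega$ gives
\[
\sup_{x\in\Omega}\dist(e_x,V)^2\ge t|B_R|+\tau(R)^2-(2\pi)^d\,nt/|\Omega|\ge\tau(R)^2 .
\]

b) The total volume of the cubes of a grid that meet $\cl\Ot$ tends to $|\cl\Ot|$ as the mesh size tends to zero. We can therefore cover $\Ot$ by closed cubes $Q_1',\dots,Q_J'$ that lie in slightly larger open cubes $Q_1,\dots,Q_J$ of side $h$, where $Jh^d(1+\eta)^d<v$ for some $\eta>0$.

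Fix $b'\in(b,1)$. Choose Gevrey cutoff functions $\chi_l\in C_c^\infty(Q_l)$ with $\chi_l=1$ on $Q_l'$ and $|\hat\chi_l(\xi)|\le C\exp(-|\xi|^{b'})$, where $\hat\chi(\xi)=\int\chi(x)e^{-i\xi\cdot x}dx$; see \cite[Section 1.4]{Hor}. The Fourier series of $\chi_l(x)e^{i\omega\cdot x}$ on $Q_l$ gives
\[
e_x(\omega)=h^{-d}\sum_{\xi\in(2\pi/h)\mathbb Z^d}\hat\chi_l(\xi-\omega)\,e^{i\xi\cdot x}\qquad(x\in Q_l').
\]
If $|\omega|\le R$ and $|\xi|>(1+\eta)R$, then $|\xi-\omega|\ge\eta|\xi|/(1+\eta)$. For large $R$ these terms contribute at most $\exp(-R^b)$ in total. Since $\int\rho\le1$, every $e_x$ with $x\in\Ot$ lies within $\tau(R)+\exp(-R^b)$ of the span of the functions
\[
\omega\mapsto1_{B_R}(\omega)\,\hat\chi_l(\xi-\omega),\qquad1\le l\le J,\quad\xi\in(2\pi/h)\mathbb Z^d,\quad|\xi|\le(1+\eta)R .
\]
Their number is $(1+o(1))\,Jh^d(1+\eta)^d(2\pi)^{-d}|B_R|$, which is at most $n$ for large $R$.
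\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $\Ot\subset\mathcal X$ be infinite, and consider any run of the weak $P$-greedy algorithm on $\Ot$ with parameter $\gamma$.
\begin{enumerate}
\item (General kernels) Let $(\Omega_t)$ be a $\theta$-cover of $\Ot$ by subsets of $\mathcal X$. If all $\Omega_t$ satisfy \eqref{eq:A} with the same constants, then
\begin{equation}\label{eq:mainA}
\sigma_n(\Ot)\le2^{4\alpha+1}\gamma^{-1}C_0\,(\theta n)^{-\alpha}\qquad(n\ge1).
\end{equation}
If all $\Omega_t$ satisfy \eqref{eq:E} with the same constants, then
\begin{equation}\label{eq:mainE}
\sigma_n(\Ot)=O(e^{-c_1n^\alpha})\qquad\text{for every }c_1<\theta^\alpha c_0 .
\end{equation}

\item (Translation invariant kernels) Let $k(x,y)=\Phi(x-y)$ on $\R^d$. Let $\Ot$ be bounded, and let $\Omega$ be any bounded measurable set with $|\Omega|>0$. Then \eqref{eq:A} on $\Omega$ implies \eqref{eq:mainA}, and \eqref{eq:E} on $\Omega$ implies \eqref{eq:mainE}, where
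\[
\theta=|\Omega|\,\big/\,\big|\{x-y:x\in\cl\Ot,\ y\in\cl\Omega\}\big| .
\]

\item (Monotone spectral densities) In the setting of part 2, assume that $k$ has a monotone spectral density, and put $q:=|\cl\Ot|/|\Omega|$. Then \eqref{eq:A} on $\Omega$ implies
\[
\limsup_{n\to\infty}n^\alpha\sigma_n(\Ot)\le2^{4\alpha+1}\gamma^{-1}C_0\,q^\alpha .
\]
If $\alpha<1/d$, then \eqref{eq:E} on $\Omega$ implies
\[
\sigma_n(\Ot)=O(e^{-c_1n^\alpha})\qquad\text{for every }c_1<q^{-\alpha}c_0,
\]
where $q^{-\alpha}:=\infty$ if $q=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Corollary~\ref{cor:abstract} i) and iii) for $\F_t=\{k(\cdot,x):x\in\Omega_t\}$ and $\epsilon_0=1$.

For part 2, let $t$ be uniformly distributed on the compact set $\cl\Ot-\cl\Omega$, and put $\Omega_t:=\Omega+t$. A point $x\in\Ot$ lies in $\Omega_t$ exactly if $t\in x-\Omega$, which has probability $\theta$. Translations are unitary on $\Ha$, so $d_n(\Omega_t)=d_n(\Omega)$. Now part 1 applies.

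For part 3, fix $\lambda>q$ and $0<\beta<1/d$. Given $n$, define $R$ by $n=(2\pi)^{-d}\lambda|\Omega||B_R|$. Apply both parts of Lemma~\ref{lem:volume}, with $v=\lambda|\Omega|$ and $\beta d<b<1$. For large $n$ this gives
\begin{equation}\label{eq:compare}
d_n(\Ot)\le d_{\lfloor n/\lambda\rfloor}(\Omega)+\exp(-n^\beta).
\end{equation}
Under \eqref{eq:A} we obtain $\limsup n^\alpha d_n(\Ot)\le C_0\lambda^\alpha$. Under \eqref{eq:E} with $\alpha<1/d$ we choose $\beta>\alpha$ and obtain $d_n(\Ot)=O(\exp(-c_0\lambda^{-\alpha}n^\alpha))$. Apply Corollary~\ref{cor:abstract} ii) and iii) to the cover of $\Ot$ by itself, and let $\lambda\downarrow q$.
\end{proof}

The setting of \cite{WSH} is part 1 with a single set and $\theta=1$. Part 2 does not reduce to that case by taking finite unions. Indeed, if $\Omega$ is a nowhere dense compact set of positive measure, then by Baire's theorem not even countably many translates of $\Omega$ cover a cube.

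\subsection{Exact rates for analytic kernels}

For the two standard families of analytic kernels, the following theorem replaces part 3. We write $T_a:=\{x+iy\in\C^d:|y|<a\}$.

\begin{theorem}\label{th:analytic}
Let $\Ot\subset\R^d$ be bounded and infinite, and put $E:=\cl\Ot$. Consider any run of the weak $P$-greedy algorithm on $\Ot$, and recall that $\mu_n=(d!\,n)^{1/d}$.
\begin{enumerate}
\item (Gaussian) If $k(x,y)=e^{-\varepsilon^2|x-y|^2}$ with $\varepsilon>0$, then
\[
\lim_{n\to\infty}\sqrt{\mu_n}\;\sigma_n(\Ot)^{1/\mu_n}=\sqrt2\,\varepsilon\,e^{H_d/2}\,\delta(E).
\]
If $\delta(E)>0$, the normalized counting measures of $\tilde X_n$ converge weakly to the pluripotential equilibrium measure of $E$.

\item (Exponentially decaying spectral density) Let $k$ have a monotone spectral density with $|\omega|^{-1}\log\rho(\omega)\to-2a$ as $|\omega|\to\infty$, where $0<a<\infty$. If $\delta(E)>0$, then
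\[
\lim_{n\to\infty}\sigma_n(\Ot)^{1/\mu_n}=\exp\big(-2\pi\Cp(E,T_a)^{-1/d}\big).
\]
\end{enumerate}
Both limits also hold with $d_n(\Ot)$ in place of $\sigma_n(\Ot)$.
\end{theorem}

Part 2 covers the inverse multiquadrics $(1+\varepsilon^2|x-y|^2)^{-s}$, $s>0$, with $a=1/(2\varepsilon)$, since their spectral density is a multiple of $|\omega|^{s-d/2}K_{d/2-s}(|\omega|/\varepsilon)$.

\begin{proof}
By Corollary~\ref{cor:abstract} iii), for every compact $E'\supset E$ and large $n$,
\begin{equation}\label{eq:sandwich}
d_n(E)\le\sigma_n(\Ot)\le e^{o(\mu_n)}d_j(E'),\qquad j=n-\lceil n/\log^2n\rceil .
\end{equation}
Here $\mu_j=\mu_n(1-O(\log^{-2}n))$, so $\mu_j\log\mu_j=\mu_n\log\mu_n+o(\mu_n)$. If $\delta(E)>0$, it therefore suffices to prove the two limits for $d_n(E)$. The case $\delta(E)=0$ of part 1 then follows from \eqref{eq:sandwich} and (P1), by letting $E'$ run through shrinking closed neighborhoods of $E$ in $\R^d$. From now on $\delta(E)>0$.

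\medskip
\emph{Part 1.} After scaling by $\sqrt2\,\varepsilon$ we may assume $k(x,y)=e^{-|x|^2/2}e^{-|y|^2/2}k_0(x,y)$ with $k_0(x,y):=e^{x\cdot y}$. The RKHS $\Ha_0$ of $k_0$ has the norm $\|\sum a_\nu x^\nu\|^2=\sum\nu!\,|a_\nu|^2$. Let $b_n$ be the widths of $E$ for $k_0$, and let $G(X):=\det(k_0(x,y))_{x,y\in X}$. The weight $e^{-|x|^2/2}$ is bounded above and below on $E$, so $b_n\asymp d_n(E)$. We have to show that
\[
u_n:=\frac{\log b_n}{\mu_n}+\frac12\log\mu_n\longrightarrow u_\infty:=\frac12H_d+\log\delta(E).
\]
Below, $C$ denotes constants that depend only on $d$, $E$ and $\gamma$. Fix $M\ge1$ with $E\subset[-M,M]^d$, and put
\begin{equation}\label{eq:tm}
t_m^2:=\sum_{|\nu|>m}\frac{M^{2|\nu|}}{\nu!}=\sum_{j>m}\frac{(dM^2)^j}{j!}\le C^mm^{-m}\qquad(m\ge1).
\end{equation}

\emph{Step 1: $(u_n)$ is bounded.} Use \eqref{eq:gelfand}. The functions without Taylor terms of degree at most $m$ give $b_{n_m}\le t_m$. A subspace of codimension less than $n_m$ contains a polynomial $p\ne0$ of degree at most $m$, and $\|p\|^2\le n_mm^mC^{2m}\|p\|_E^2$ by (P2). Hence $b_{n_m-1}\ge C^{-m}m^{-m/2}$. Since $(b_n)$ is nonincreasing and $\mu_{n_m}=m+O(1)$, we obtain $|u_n|\le C$.

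\emph{Step 2: convergence in the mean.} As in \eqref{eq:tail}, the operator with columns $k_0(\cdot,x)$, $x\in X$, has singular values $s_{j+1}\le\sqrt n\,b_j$ for any set $X\subset E$ of $n$ points. For the greedy points,
\[
G(\tilde X_n)\ge\det(k(x_i,x_j))_{i,j\le n}=\prod_{j<n}P_{\tilde X_j}(x_{j+1})^2\ge\gamma^{2n}\prod_{j<n}d_j(E)^2 .
\]
Consequently
\begin{equation}\label{eq:dets}
C^{-n}\prod_{j<n}b_j^2\le G(\tilde X_n)\le\max_{X\subset E,\,\#X=n}G(X)\le n^n\prod_{j<n}b_j^2 .
\end{equation}
Let $n=n_m$ and $F_m:=\prod_{\nu\in S_m}\nu!$. In Lemma~\ref{lem:exchange} of the appendix, $\max_{t\ge0}\psi_m(t)=O(1/\log m)$. That lemma and the definition of $\delta$ thus give
\begin{equation}\label{eq:maxdet}
\log\max_XG(X)=-\log F_m+2l_m\log\delta(E)+o(mn).
\end{equation}
If $\nu$ is uniformly distributed on $S_m$, then $\nu_1/m$ has the limiting density $d(1-t)^{d-1}$ on $[0,1]$, and
\[
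\int_0^1t\log t\cdot d(1-t)^{d-1}\,dt=-\frac{H_{d+1}-1}{d+1}.
\]
Stirling's formula therefore gives $\log F_m=l_m(\log m-H_{d+1})+o(mn)$. Comparison with integrals gives
\[
\sum_{1\le j<n}\mu_j=l_m+o(mn),\qquad\sum_{1\le j<n}\mu_j\log\mu_j=l_m\Big(\log m-\frac1{d+1}\Big)+o(mn).
\]
We combine these formulas with \eqref{eq:dets}, \eqref{eq:maxdet} and $n\log n=o(mn)$, and find
\begin{equation}\label{eq:mean}
\sum_{1\le j<n}\mu_j(u_j-u_\infty)=o(n\mu_n).
\end{equation}
By Step 1 and $n_{m+1}/n_m\to1$, this holds along all integers $n$.

\emph{Step 3: a Tauberian condition.} We claim that for each $\eta\in(0,1)$ and all large $n$,
\begin{equation}\label{eq:slow}
u_{n'}\le u_n+C\eta\log(e/\eta)\qquad\text{whenever }n\le n'\le(1+\eta)n .
\end{equation}
Put $\mu:=\mu_n$ and $\Delta:=\mu_{n'}-\mu\le\eta\mu$. By Step 1 and \eqref{eq:tm}, there is a constant $A>0$ such that $m:=\lceil\mu(1+A/\log\mu)\rceil$ satisfies $t_m\le b_n$ for large $n$. Put
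\[
\kappa:=\frac{m+d}{\mu}=1+O(1/\log\mu),\qquad s:=\lfloor\Delta/\kappa^d\rfloor .
\]
Since $\kappa\ge1$, a comparison of the coefficients of the powers of $s$ shows
\[
d!\,(n_{m+s}-n_m)\le(\kappa\mu+s)^d-(\kappa\mu)^d\le(\mu+\kappa^ds)^d-\mu^d\le d!\,(n'-n).
\]
Lemma~\ref{lem:shift} of the appendix now yields
\[
\log b_{n'}\le\log b_n+\log2+Cs-\tfrac12\log s! .
\]
We have $s\le\eta\mu$, and $t\log(e/t)$ increases on $[0,1]$. Hence $\log s!\ge s\log\mu-\mu\eta\log(e/\eta)$. Moreover $(\Delta-s)\log\mu\le C\eta\mu+\log\mu$. For large $n$ it follows that
\[
\log b_{n'}+\tfrac12\mu_{n'}\log\mu\le\mu u_n+C\mu\eta\log(e/\eta).
\]
Divide by $\mu_{n'}$ and use $1\le\mu_{n'}/\mu\le1+\eta$ and $|u_n|\le C$. This proves \eqref{eq:slow}.

\emph{Step 4: the limit.} By \eqref{eq:mean}, the means of $u_j$ with weights $\mu_j$ over $n\le j\le(1+\eta)n$ and over $n/(1+\eta)\le j\le n$ both tend to $u_\infty$. By \eqref{eq:slow}, the first mean is at most $u_n+C\eta\log(e/\eta)$, and the second is at least $u_n-C\eta\log(e/\eta)$. Letting $n\to\infty$ and then $\eta\to0$ gives $u_n\to u_\infty$.

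\emph{Step 5: distribution of the points.} Let $n=n_m$. By \eqref{eq:dets} and \eqref{eq:maxdet} we have $F_mG(\tilde X_n)\ge\delta(E)^{2l_m}e^{-o(mn)}$. In the notation of Lemma~\ref{lem:exchange}, there is thus an index $r=r(m)$ with
\[
W_r(\tilde X_n)^2\,e^{mn\psi_m(r/n)}\ge\delta(E)^{2l_m}e^{-o(mn)} .
\]
Since $W_r(\tilde X_n)\le\delta(E)^{l_m}e^{o(mn)}$, we get $\psi_m(r/n)\ge-o(1)$, which forces $r/n\to0$. Since $\max\psi_m\to0$, we also get $W_r(\tilde X_n)^{1/l_m}\to\delta(E)$. Exchanging $o(n)$ points of $\tilde X_n$ therefore produces sets to which (P3) applies. This proves the weak convergence along $n=n_m$. It extends to all $n$ because the sets are nested and $n_{m+1}/n_m\to1$.

\medskip
\emph{Part 2.} Let $w_n$ be the Kolmogorov widths of the unit ball of $\Ha$ in $C(E)$. By \eqref{eq:gelfand}, the $d_n(E)$ are the Gelfand widths of this ball, and they equal its linear widths because $\Ha$ is a Hilbert space. Hence $w_n\le d_n(E)\le(1+\sqrt n)w_n$; see \cite[Chapter II]{Pinkus}. It suffices to treat $w_n$.

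The space $\Ha$ consists of the functions $f(x)=\int e^{i\omega\cdot x}g(\omega)\,d\omega$ with $\|f\|_\Ha^2=\int|g|^2/\rho<\infty$. Let $a'<a<a''$. Since $\int e^{2a'|\omega|}\rho<\infty$, the space $\Ha$ embeds continuously into $H^\infty(T_{a'})$. Conversely, let $F\in H^\infty(T_{a''})$ and $f(z):=e^{-z\cdot z}F(z)$. Shifting the contour in the Fourier transform gives $|g(\omega)|\le C\|F\|_\infty e^{-(a+a'')|\omega|/2}$. Since $\rho$ is locally bounded below, this implies $\|f\|_\Ha\le C\|F\|_\infty$, with $C$ independent of $F$. Multiplication by $e^{-|x|^2}$ is an isomorphism of $C(E)$.

Given $\eta>0$, take $a'$, $a''$, $D$, $D^*$ and $E^*$ from Lemma~\ref{lem:glue} of the appendix. Functions on $T_{a'}$ restrict to $D$, and functions on $D^*$ lift to $T_{a''}$. The sets $E$ and $E^*$ lie in $\R^d$ and in the unit torus, so they are holomorphically convex by the Stone--Weierstrass theorem. Applying (P4) to both pairs gives
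\[
e^{-2\pi\Cp(E^*,D^*)^{-1/d}}\le\liminf w_n^{1/\mu_n}\le\limsup w_n^{1/\mu_n}\le e^{-2\pi\Cp(E,D)^{-1/d}} .
\]
By Lemma~\ref{lem:glue}, both capacities tend to $\Cp(E,T_a)$ as $\eta\to0$.
\end{proof}

\subsection{Applications and sharpness}

\subsubsection{Optimally chosen points}

The error of the best $n$ points lies between $d_n(\Ot)$ and $\sigma_n(\Ot)$. It therefore obeys the bounds of Theorem~\ref{th:main} and has the limits of Theorem~\ref{th:analytic}. In particular, no choice of points improves on these limits.

\subsubsection{Sharpness of the transfer}

The factor $\theta^\alpha$ in part 1 of Theorem~\ref{th:main} cannot be improved. Let $\Ot$ consist of $J$ separated copies of one domain, and let the kernel vanish between different copies. Then $\theta=1/J$, and any $n$ points leave one copy with at most $n/J$ of them.

Part 2 fails without the assumption $|\Omega|>0$. The kernel $e^{-|x-y|}$ on $\R^2$ has the rate $n^{-1/2}$ on a segment, whereas Lemma~\ref{lem:volume} a) gives $d_n\ge cn^{-1/4}$ on a square.

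The exponential statement in part 3 is sharp for each individual kernel.

\begin{cor}\label{cor:sharp}
Let $k$ have a monotone spectral density, and let $0<\alpha<1/d$. For compact $\Omega$ with $|\Omega|>0$ put $c(\Omega):=\liminf_n(-n^{-\alpha}\log\sigma_n(\Omega))$. Then $c(\Omega)|\Omega|^\alpha\in[0,\infty]$ depends neither on $\Omega$, nor on $\gamma$, nor on the greedy run.
\end{cor}

\begin{proof}
If $0<c_0<c(\Omega)$, then \eqref{eq:E} holds on $\Omega$. Part 3 gives $c(\Ot)|\Ot|^\alpha\ge c_0|\Omega|^\alpha$ for any other such set and run. Now exchange the roles of the two sets.
\end{proof}

By Lemma~\ref{lem:volume}, the common value is positive and finite if $\rho$ is a multiple of $\exp(-|\omega|^{\alpha d})$.

\subsubsection{Non-Lipschitz domains}

For a Mat\'ern kernel, $\rho$ is a multiple of $(1+|\omega|^2)^{-s}$, so $\tau(R)\sim cR^{-\alpha d}$ with $\alpha=s/d-1/2$. Lemma~\ref{lem:volume} then gives a constant $c_k>0$ such that
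\begin{equation}\label{eq:matern}
\lim_{n\to\infty}n^\alpha d_n(\Ot)=c_k\,|\cl\Ot|^\alpha\qquad\text{for every bounded }\Ot .
\end{equation}
By Corollary~\ref{cor:abstract} ii), all limit points of $n^\alpha\sigma_n(\Ot)$ lie between this value and $2^{4\alpha+1}\gamma^{-1}$ times this value. Thus the power $q^\alpha$ in the algebraic case is also sharp, and cusps have no influence on \eqref{eq:matern}.

For the Gaussian, Theorem~\ref{th:analytic} identifies the constant left open in \cite{WSH}. If $\Ot$ is bounded and $\delta(\cl\Ot)>0$, then
\[
\log\sigma_n(\Ot)\sim-\frac{(d!)^{1/d}}{2d}\,n^{1/d}\log n .
\]
The domain enters at the next order. If $\Omega$ is a second such set, then
\[
\sigma_n(\Ot)=\sigma_n(\Omega)\,\Big(\frac{\delta(\cl\Ot)}{\delta(\cl\Omega)}+o(1)\Big)^{\mu_n}.
\]
The distribution of $P$-greedy points on non-Lipschitz domains is left to future work in \cite{WSH}. Theorem~\ref{th:analytic} determines its limit for the Gaussian on every bounded set of positive measure.

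\section{Comparison with numerical experiments}\label{sec:num}

We ran no new experiments, but those in \cite[Section 5.2]{WSH} allow a comparison. They use $\Omega=[0,1]^2$ and the cusped set $\Ot=\{x\in\Omega:|x|>1\}$, so that $q=1-\pi/4$. The table shows the ratio of the two reported greedy errors at the last of the 500 steps.

\begin{center}
\begin{tabular}{lccc}
kernel & $\alpha$ & $q^\alpha$ & observed ratio\\\hline
basic Mat\'ern & $1/4$ & $0.68$ & $0.69$\\
linear Mat\'ern & $3/4$ & $0.32$ & $0.33$
\end{tabular}
\end{center}

By \eqref{eq:matern}, $q^\alpha$ is the exact limit of the ratio of the widths. For the greedy errors we have proved it only up to a constant factor. The same experiments show Gaussian greedy points clustering near the boundary. This agrees with Theorem~\ref{th:analytic}, since the equilibrium measure of a square is a product of two arcsine distributions.

\section{Conclusion}\label{sec:concl}

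For translation invariant kernels, algebraic and exponential orders of convergence are the same on all bounded sets of positive measure. The constants are governed by the volume for monotone spectral densities below the analytic range, by a relative capacity for inverse multiquadrics, and by the transfinite diameter for the Gaussian.

Three questions remain open. The algebraic constant of the greedy error is determined only up to a factor depending on $\alpha$ and $\gamma$. For $\alpha\ge1/d$ the exact constants are established only for the kernels of Theorem~\ref{th:analytic}. Finally, on pluripolar sets such as spheres the Gaussian limit is zero, so the true rate lies on a finer scale.

\appendix
\section{Technical lemmas}

The first two lemmas use the notation from the proof of part 1 of Theorem~\ref{th:analytic}. In all three, $E\subset\R^d$ is compact and $\delta(E)>0$.

\begin{lemma}\label{lem:exchange}
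Let $m\ge2$ and $n=n_m$, and let $X\subset E$ have $n$ points. Put
\[
W_r(X):=\max\{V_{S_m}(Y):Y\subset E,\ \#Y=n,\ \#(Y\setminus X)\le r\}.
\]
There is a constant $C=C(d,E)$ such that, with $\psi_m(t):=Ct-\frac{\log m}{2d}t^2$,
\[
V_{S_m}(X)^2\le F_m\,G(X)\le\sum_{r=0}^nW_r(X)^2\,e^{mn\psi_m(r/n)} .
\]
\end{lemma}

\begin{proof}
The Cauchy--Binet formula for $k_0(x,y)=\sum_\nu x^\nu y^\nu/\nu!$ reads
\[
G(X)=\sum_{\#S=n}V_S(X)^2\prod_{\nu\in S}\frac1{\nu!}.
\]
The term $S=S_m$ gives the lower bound. For general $S$ put $A:=S\setminus S_m$, $B:=S_m\setminus S$ and $r:=\#A=\#B$. Laplace expansion along the columns in $A$ yields a set $X'\subset X$ of $n-r$ points with
\[
V_S(X)\le n^r\prod_{\nu\in A}M^{|\nu|}\;V_{S\cap S_m}(X').
\]
We now restore the monomials in $B$ one at a time. If $S'\subset S_m$ and $\nu\in S_m\setminus S'$, then $y\mapsto V_{S'\cup\{\nu\}}(X'\cup\{y\})$ is the modulus of a polynomial of degree at most $m$, in which $y^\nu$ has the coefficient $\pm V_{S'}(X')$. By (P2), it is at least $C^{-m}V_{S'}(X')$ at some $y\in E$. After $r$ steps we obtain $V_{S\cap S_m}(X')\le C^{mr}W_r(X)$.

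The sum of $\prod_{\nu\in A}M^{2|\nu|}/\nu!$ over all $A$ of size $r$ is at most $t_m^{2r}$, and there are at most $n^r$ sets $B$ of size $r$. Hence
\begin{equation}\label{eq:exch}
F_mG(X)\le\sum_{r=0}^nW_r(X)^2\,(nC^m)^{2r}\,t_m^{2r}\,n^r\max_{\#B=r}\prod_{\nu\in B}\nu! .
\end{equation}
For $\nu\in S_m$ we have $\nu!\le m^{|\nu|}$. Each degree contains at most $h:=\binom{m+d-1}{d-1}\le dn/m$ elements of $S_m$, so
\[
\sum_{\nu\in B}(m-|\nu|)\ge\sum_{i=0}^{r-1}\Big\lfloor\frac ih\Big\rfloor\ge\frac{r^2}{2h}-r\ge\frac{mr^2}{2dn}-r .
\]
The maximum in \eqref{eq:exch} is thus at most $m^{mr+r-mr^2/(2dn)}$. By \eqref{eq:tm}, $t_m^{2r}m^{mr}\le C^{mr}$. Since also $n^3m\le C^m$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:shift}
For all integers $n,s\ge0$ and $m\ge1$,
\[
b_{n+n_{m+s}-n_m}\le\frac{(\sqrt d\,M)^s}{\sqrt{s!}}\,(b_n+t_m).
\]
\end{lemma}

\begin{proof}
Here $x_1$ denotes the first coordinate of $x$. Write $F\in\Ha_0$ as $F=x_1^sf+g$, where $g$ collects the monomials with $\nu_1<s$. Then $\|g\|\le\|F\|$. Since $(\nu_1+s)!\ge\nu_1!\,s!$, also $\|f\|\le\|F\|/\sqrt{s!}$.

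Let $b>b_n$. By \eqref{eq:gelfand} there is a closed subspace $Z$ of codimension at most $n$ on which $\|f\|_E\le b\|f\|$. Let $Z'$ consist of those $F$ for which $f\in Z$ and $g$ has no terms of degree at most $m+s$. Exactly $n_{m+s}-n_m$ elements of $S_{m+s}$ have $\nu_1<s$, so $Z'$ is closed and has codimension at most $n+n_{m+s}-n_m$. For $F\in Z'$,
\[
\|F\|_E\le M^s\|f\|_E+\|g\|_E\le\Big(\frac{M^sb}{\sqrt{s!}}+t_{m+s}\Big)\|F\| .
\]
Finally, $(j+s)!\ge j!\,s!$ gives $t_{m+s}^2\le(dM^2)^st_m^2/s!$. Let $b\downarrow b_n$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $a,\eta>0$, and put $a':=a/(1+\eta)$ and $a'':=(1+\eta)a$. For $L>0$ let
\[
D:=\{x+iy:|x|<L,\ |y|<a'\},
\]
and let $D^*$ and $E^*$ be the images of $T_{a''}$ and $E$ under $z\mapsto(e^{i\pi z_j/L})_{j=1}^d$. Then $D$ and $D^*$ are strictly hyperconvex. For $L$ large enough, $E\subset D$ and
\[
\Cp(E^*,D^*)\le\Cp(E,T_a)\le\Cp(E,D)\le(1+3\eta)^{3d}\Cp(E^*,D^*).
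\]
\end{lemma}

\begin{proof}
Suitable exhaustions are $\max(|x|/L,|y|/a')-1$ on $2D$ and $|y|/a''-1$ on the image of $T_{2a''}$, which is a bounded Reinhardt domain.

Choose $\zeta>0$ with $\zeta a^2\le\eta$ and $\zeta|x|^2<\eta$ on $E$, and let $\zeta L^2>1+2\eta$. Then $E\subset D$, and the exponential map is biholomorphic near $E$. The first two inequalities follow by lifting and restricting plurisubharmonic functions.

For the third, let $u$ be plurisubharmonic on $D$ with $-1\le u\le0$, and put
\[
v_1:=u+\zeta(|y|^2-|x|^2),\qquad v_2:=(1+3\eta)|y|/a'-1-\eta .
\]
The term added to $u$ is pluriharmonic, and $v_2$ is convex. Near $|y|=a'$ we have $v_1\le\eta<v_2$. Near $|x|=L$ we have $v_1<-1-\eta\le v_2$. Near $E$ we have $v_1>v_2$. Hence $v:=\max(v_1,v_2)$ on $D$, extended by $v_2$ outside $D$, is plurisubharmonic, and $(dd^cv)^d=(dd^cu)^d$ near $E$.

Since $v_2$ does not depend on $x$, the restriction of $v$ to $x\in[-L,L]^d$ extends periodically and defines a plurisubharmonic function on $D^*$. Its values there lie in an interval of length $(1+3\eta)(1+\eta)^2\le(1+3\eta)^3$. Rescale it to $[-1,0]$ and take the supremum over $u$.
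\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BN} O.~F. Bandtlow and S.~Nivoche. New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. \emph{J. Eur. Math. Soc.} 24, 2022.

\bibitem{BU} S.~Barthelm\'e and K.~Usevich. Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021.

\bibitem{BBW} R.~Berman, S.~Boucksom and D.~Witt Nystr\"om. Fekete points and convergence towards equilibrium measures on complex manifolds. \emph{Acta Math.} 207, 2011.

\bibitem{Binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.} 43, 2011.

\bibitem{BC} T.~Bloom and J.-P. Calvi. On the multivariate transfinite diameter. \emph{Ann. Polon. Math.} 72, 1999.

\bibitem{DPW} R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.

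\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem{KS} T.~Karvonen and Y.~Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

\bibitem{Klimek} M.~Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.

\bibitem{LT} N.~Levenberg and B.~A. Taylor. Comparison of capacities in $\C^n$. In \emph{Analyse Complexe (Toulouse, 1983)}, Lecture Notes in Math. 1094, Springer, 1984.

\bibitem{LY} P.~Li and S.-T. Yau. On the Schr\"odinger equation and the eigenvalue problem. \emph{Comm. Math. Phys.} 88, 1983.

\bibitem{LS} Y.~Li and J.~W. Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Math. Models Methods Appl. Sci.} 34, 2024. arXiv:2304.13332.

\bibitem{NPU} S.~Neumayer, K.~Pozharska and T.~Ullrich. Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578, 2026.

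\bibitem{NU} S.~Neumayer and T.~Ullrich. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556, 2026.

\bibitem{Pinkus} A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem{SH} G.~Santin and B.~Haasdonk. Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. \emph{Dolomites Res. Notes Approx.} 10, 2017.

\bibitem{WSH} T.~Wenzel, G.~Santin and B.~Haasdonk. Stability of convergence rates: Kernel interpolation on non-Lipschitz domains. arXiv:2203.12532, 2022.

\bibitem{Widom} H.~Widom. Asymptotic behavior of the eigenvalues of certain integral equations. I: \emph{Trans. Amer. Math. Soc.} 109, 1963. II: \emph{Arch. Rational Mech. Anal.} 17, 1964.

\bibitem{Zah} V.~P. Zakharyuta. Transfinite diameter, Chebyshev constants, and capacity for compacta in $\C^n$. \emph{Math. USSR Sbornik} 25, 1975.

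\end{thebibliography}

\end{document}
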